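# Worst-Case Estimation with an Unknown Design: Optimal Rates, Running Time, and Infinite Populations

Claude

*Autonomous unpublished manuscript*

## Abstract

In the model of Chen, Valiant and Valiant, the data are arbitrary bounded numbers, and only the process that selects the sample and the target is random. A good estimator of the target mean can be learned by simulating that process. Existing methods leave open (i) how many simulated draws are needed, (ii) whether the running time must grow with the population size $n$, and (iii) what can be done when the population is infinite.

I answer the three questions. Over processes whose semidefinite benchmark error is at most $s\in[1/n,1/4]$, the minimax error after $T$ draws is $s+\Theta(\min\{1,\sqrt{ns/T}\})$, with no logarithmic factors. It is attained in polynomial time by balancing weights with a learned kernel. The same algorithm applies to countable populations, where an effective dimension replaces $n$. For samples of bounded size, time nearly linear in $n$ suffices. No algorithm achieves a constant approximation ratio in time $n^{1-\gamma}$, for any fixed $\gamma>0$, even with random access to a complete description of the process.

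## 1 Introduction

Design-based estimation draws its validity from the way data are collected. Chen, Valiant and Valiant (2020), henceforth CVV, give a general formulation. A random process, the design, selects a sample $A$ and a target $B$ from a population. The analyst sees the values in $A$ and estimates the mean of the values in $B$. The error is averaged over the design and then maximized over all bounded values. Importance sampling, snowball sampling and selective prediction are special cases.

Such designs are often easy to simulate and hard to describe. CVV show that $\mathrm{poly}(n,1/\epsilon)$ simulated draws and time suffice to come within a factor $\pi/2$, plus $\epsilon$, of the best estimator that is linear in the values. Their first open question is whether the running time can be made independent of $n$, and whether efficient algorithms exist for infinite populations (CVV, Section 1.3).

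The main contribution of this paper is the minimax rate for learning an estimator from draws. If the benchmark error is at most $s$, then order $ns/\epsilon^2$ draws are necessary and sufficient for error $s+\epsilon$. So the number of draws can be independent of $n$ exactly when $s=O(1/n)$. The lower bound covers nonlinear estimators and unlimited computation. The algorithm needs no semidefinite solver and touches only the units that it has seen, which gives a guarantee for countable populations.

The second contribution determines the exponent of $n$ in the running time for samples of bounded size. After nearly linear preprocessing, each estimate takes time independent of $n$. Conversely, $n^{1-\gamma}$ steps do not suffice, even when the algorithm may look up any possible sample and all samples that contain a given unit.

Section 2 reviews earlier work. Section 3 sets up the problem, Section 4 gives the algorithm, and Section 5 states the guarantees. Section 6 proves the main upper bound. The appendices contain the remaining proofs.

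## 2 Related work

The closest works are CVV and Brown-Cohen (2021). CVV introduce the semidefinite benchmark and obtain weights from a single optimized kernel. Brown-Cohen starts from a list of draws and runs online gradient descent, solving a semidefinite program in each round. His time bound exceeds $n^{7/2}$ per round, and his number of rounds depends on $n$ times the optimal error. I show that this same product determines the number of draws. The nearly linear algorithm below adapts his descent scheme. Neither paper gives a lower bound on draws or on accesses to the design.

Recent design-based minimax theory treats the design as known or chosen by the analyst (Aronow and Lopatto, 2026; Kandiros, Harshaw and Sävje, 2026; Karwa and Airoldi, 2026). The question here is the cost of having to learn it.

The weights are kernel balancing weights (Speckman, 1979; Kallus, 2020). Computing minimax estimators by online learning is an established approach; see Gupta et al. (2020). I learn the kernel with the barrier of Batson, Spielman and Srivastava (2012), which Allen-Zhu, Liao and Orecchia (2015) connect to regret minimization. The generalization step uses PAC-Bayesian perturbation, as in Audibert and Catoni (2011) and Oliveira (2016). The new element is a kernel that charges both the barrier's second order term and the perturbation to the benchmark error.

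The lower bound under random access is related to graph property testing. Goldreich and Ron (2002) prove a bound of order $\sqrt n$ for testing expansion. Chiplunkar et al. (2018) introduce the noisy parity model that I use, and prove a bound $n^{1/2+\Omega(\delta)}$ at noise rate $\delta$. I obtain exponents arbitrarily close to one, in a regime where the planted signal exceeds the sampling noise by any prescribed constant.

## 3 Key definitions and main results

### 3.1 Warm up: One observation

Suppose that one unit $i\in[n]$ is sampled with probability $q_i$, and the target is the population mean. The estimate $x_i/(2nq_i)$ has mean square error
$$
\sum_i \frac{x_i^2}{4n^2q_i}, \tag{1}
$$
because the cross term cancels the square of the mean. The weights depend on $q$, so an analyst who can only simulate the sampler must learn them. For a general design, good weights also depend on which units are sampled together. The realized sample may never have occurred in simulation.

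### 3.2 Generalizing to arbitrary designs

The population $\mathcal I$ is $[n]$ or a countable set, and the data are $x\in[-1,1]^{\mathcal I}$. A *draw* is a pair $\omega=(A,B)$ of finite subsets with $B\neq\emptyset$. Write $b=1_B/|B|$. A *design* $P$ is a distribution of draws. The risk of a possibly randomized estimator $f$ is
$$
R(f)=\sup_x \mathbb E_{\omega\sim P}\{f(\omega,x_A)-b^\top x\}^2 .
$$
An estimator is *semilinear* if $f=a(\omega)^\top x$ with $a(\omega)$ supported on $A$. Let $R_{\rm lin}(P)$ be the infimum of the risk over semilinear estimators.

Let $\mathcal V$ be the set of positive semidefinite kernels on $\mathcal I$ with diagonal at most one.

**Definition 1 (Benchmark; CVV).** $S(P)=\inf_{a(\cdot)}\sup_{V\in\mathcal V}\mathbb E\,(b-a)^\top V(b-a)$.

**Lemma 1 (Properties of the benchmark; Nesterov, 1998, and CVV).**

1. $R_{\rm lin}(P)\le S(P)\le\min\{1,\frac\pi2R_{\rm lin}(P)\}$.
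2. If $\mathcal I=[n]$ and $\mathbb E(b-a)(b-a)^\top\preceq D$ for some rule $a$ and diagonal $D$, then $S(P)\le\operatorname{tr}D$.

*Proof.* The choice $V=xx^\top$ gives the first inequality, and $a=0$ gives $S\le1$. Raising the diagonal of $V$ to one only increases the objective. The signs of a Gaussian process with covariance $V$ then have covariance $\frac2\pi\arcsin V\succeq\frac2\pi V$, with the arcsine taken entrywise. This gives the factor $\pi/2$. For the second claim, $\operatorname{tr}(VD)\le\operatorname{tr}D$. ∎

A *learner* receives independent draws $\omega_1,\dots,\omega_T\sim P$, without any data values, and returns an estimator $\hat f$. It is judged by $\mathbb E R(\hat f)$, where the expectation is over training. The supremum over $x$ is inside this expectation, so one learned estimator must serve all data sets.

Let $p_i=P(i\in A\cup B)$. Define
$$
\mu(I)=\sum_{i\notin I}p_i,\qquad \mathcal N(T)=\sum_i\min\{1,Tp_i\}.
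$$
The effective dimension $\mathcal N(T)$ is, up to a constant factor, the expected number of distinct units in $T$ draws.

### 3.3 Preview of main results

For $1/n\le s\le1/4$ and every $T\ge1$, Theorems 1 and 2 give
$$
\inf_{\text{learners}}\ \sup_{P:\,S(P)\le s}\mathbb ER(\hat f)-s\ \asymp\ \min\Big\{1,\sqrt{\frac{ns}{T}}\Big\}, \tag{2}
$$
with absolute constants. Corollary 2 replaces $n$ by $\mathcal N(T)$ on countable populations. Theorems 3 and 4 show that the optimal exponent of $n$ in the running time is one.

## 4 Balancing weights with a learned kernel

For a positive definite kernel $K$, the weights on $A$ that minimize the imbalance $(b-a)^\top K(b-a)$ are
$$
a^K(\omega)=K_{AA}^{-1}(Kb)_A .
$$
The algorithm enlarges the kernel in directions where earlier draws were imbalanced, while keeping its diagonal bounded.

**Definition 2 (Training).** Fix $\eta>0$ and put $\lambda=\min\{\eta,1\}$. Start with $U=\mathrm{Id}$. For $t=1,\dots,T$:

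1. *Define the rule.* Let $K_t=U^2+\eta U+2\eta\,\mathrm{Id}$. Call a draw $\omega$ accepted if its minimal imbalance under $K_t$ is at most one. Set
$$
(a_t,r_t,g_t)(\omega)=\begin{cases}(a^{K_t},\ b-a^{K_t},\ 0)&\text{if accepted},\\ (0,\ 0,\ 1)&\text{otherwise}.\end{cases}
$$
2. *Update.* With $r=r_t(\omega_t)$, replace $U$ by $(U^{-1}-\eta rr^\top)^{-1}$.
3. *Repair.* While some $i$ has $\sigma:=\sqrt{(U^2)_{ii}}>\sqrt{1+\lambda}$, add $(\sigma-1)/U_{ii}$ to the $i$th diagonal entry of $U^{-1}$.

Steps 2 and 3 are rank one changes. The matrix $U$ equals the identity outside the units seen so far. Lemma 2 shows that $U$ stays positive definite and bounds the number of repairs. Hence the number of arithmetic operations is polynomial in $T$, $\eta$, $1/\eta$ and the sizes of the drawn sets, with no further dependence on the population.

**Definition 3 (Estimator).** Given $\omega$ and $x_A$, draw independent random signs $\tilde x^{(t)}_i$ with mean $x_i$, for $i\in A$ and $t\le T$. Return
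$$
\hat f=\frac1T\sum_{t=1}^T\operatorname{clip}\{a_t(\omega)^\top\tilde x^{(t)}\},
$$
where clip is the projection onto $[-1,1]$.

## 5 Generalization error and running time

### 5.1 Main result

**Theorem 1 (Upper bound).** For every design, every $\eta>0$ and every finite $I\subseteq\mathcal I$,
$$
\mathbb ER(\hat f)\le(1+11\eta)S(P)+\frac{20|I|}{\eta T}+4\Big(1+\frac1\eta\Big)\mu(I)+\frac1T .
$$
In particular, let $\mathcal I=[n]$ and $s\ge\max\{S(P),1/n\}$. Then $\eta=\sqrt{n/(sT)}$ gives
$$
\mathbb ER(\hat f)\le S(P)+32\sqrt{ns/T}.
$$

**Theorem 2 (Lower bound).** Let $1/n\le s\le1/4$ and $T\ge1$. For every learner there is a design on $[n]$ with $S(P)\le s$ and
$$
\mathbb ER(\hat f)\ge s+\frac1{36000}\min\Big\{1,\sqrt{\frac{ns}T}\Big\}.
$$

Section 6 proves Theorem 1, and Appendix A proves Theorem 2. Since the zero estimator has risk at most one, they imply (2). They also determine how much a weaker approximation ratio can save.

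**Corollary 1 (Optimality).** Let $C\ge2$ and $C/n\le\epsilon\le10^{-5}$. The number of draws needed to guarantee $\mathbb ER(\hat f)\le CR_{\rm lin}(P)+\epsilon$ for all designs on $[n]$ is $\Theta\{n/(C\epsilon)\}$.

*Proof.* For the upper bound, choose $\eta\asymp C$ with $(1+11\eta)\pi/2=C$. For the lower bound, take $s=\epsilon/C$ in Theorem 2. On those designs the guarantee implies risk at most $2\epsilon$. ∎

Thus no number of draws works uniformly over designs on an infinite population. A guarantee that depends on the design is still available.

**Corollary 2 (Countable populations).** Suppose $\mathbb E|A\cup B|<\infty$ and $\eta\le1$. Then
$$
\mathbb ER(\hat f)\le(1+11\eta)S(P)+\frac{20\,\mathcal N(T)}{\eta T}+\frac1T,
$$
and $\mathcal N(T)/T\to0$.

*Proof.* Take $I=\{i:p_i\ge1/T\}$, so that $|I|+T\mu(I)=\mathcal N(T)$. The limit follows by dominated convergence, since $\sum_ip_i<\infty$. ∎

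Rounding and clipping can be omitted. For fixed $\eta$, the cost is one logarithm.

**Proposition 1 (A semilinear version).** On $[n]$, the estimator with weights $\bar a=T^{-1}\sum_ta_t$ satisfies
$$
\mathbb ER(\bar a)\le(1+11\eta)S(P)+\frac n{\eta T}\Big(4+\frac{\log n}\lambda\Big).
$$

### 5.2 Running time

Call a design on $[n]$ *$k$-sparse* if every draw has $|A|\le k$, and either $|B|\le k$ or $B=[n]$. The target $[n]$ is represented by a single symbol. Time is counted in arithmetic operations.

**Theorem 3 (Nearly linear time).** Given draws from a $k$-sparse design and $\epsilon\in(0,1)$, a learner running in time $n\cdot\mathrm{poly}(k,1/\epsilon,\log n)$ returns a semilinear estimator with expected risk at most $S(P)+\epsilon$. The weights for a new draw are then computed in time $\mathrm{poly}(k,1/\epsilon)$.

Theorem 2 leaves open whether better access to the design removes the dependence on $n$. Consider therefore a *listed design*, which is uniform over samples $A_1,\dots,A_m$ and has target $[n]$. A *probe* returns either a chosen sample $A_j$ or the indices of all samples that contain a chosen unit. An algorithm receives the realized index $j$, the sample $A_j$ and the values $x_{A_j}$. It probes adaptively and returns an estimate. Its risk $R$ averages over $j$ and its internal randomness.

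**Theorem 4 (Lower bound under random access).** For every $C\ge1$ and $\gamma\in(0,1)$ there are $k$ and $\epsilon>0$ such that the following holds for all large even $n$. Every algorithm making at most $n^{1-\gamma}$ probes has
$$
R>CR_{\rm lin}(P)+\epsilon
$$
on some listed design. This design has $n/2$ samples, each with at most $k$ units, and every unit lies in at most $k$ samples.

Appendices B and C prove these two theorems.

## 6 Proof via a barrier potential

The proof of Theorem 1 has three parts: (i) a barrier bounds the training error for all data at once; (ii) the expected growth of the barrier is at most a multiple of the benchmark; (iii) a perturbation argument converts training error into risk.

Write $\mathbb E_t$ for expectation over a fresh draw, with $\omega_1,\dots,\omega_{t-1}$ fixed. Outside $\mathbb E_t$, a rule with index $t$ is evaluated at $\omega_t$. Define
$$
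\ell_t=g_t+r_t^\top K_tr_t=\min\Big\{1,\ \min_a(b-a)^\top K_t(b-a)\Big\}.
$$
Let $N$ be the number of distinct units in the training draws.

**Lemma 2 (Training error).** The matrix $U$ stays positive definite, and there are at most $9(2N+\eta T)/\lambda^2$ repairs. For every $x\in[-1,1]^{\mathcal I}$,
$$
\sum_t\{g_t+(r_t^\top x)^2+2\eta\|r_t\|^2\}\le\sum_t\ell_t+\frac{2N}\eta .
$$

*Proof.* All changes occur in the block indexed by the $N$ units, so restrict to that block. Write $U^{-1}=\eta(D-M)$, where $M$ is the running sum of $r_tr_t^\top$. The diagonal matrix $D$ starts at $\mathrm{Id}/\eta$ and collects the repairs. Consider the potential
$$
\Psi=\operatorname{tr}D+\eta^{-1}\operatorname{tr}U,
$$
which starts at $2N/\eta$.

For an update with $r\ne0$, put $u=r^\top U^2r>0$ and $v=\eta r^\top Ur$. Acceptance gives $u+v\le1$. So $v<1$, and $U$ remains positive definite. By the Sherman–Morrison formula, $\Psi$ increases by
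$$
\frac u{1-v}\le u+v=\ell_t-2\eta\|r\|^2 .
$$
The inequality holds because $(u+v)(1-v)-u=v(1-u-v)\ge0$.

For a repair, put $c=(\sigma-1)/U_{ii}$. The matrix $U$ decreases by $(c/\sigma)Ue_ie_i^\top U$. Hence $\eta\Psi$ changes by
$$
c-c\sigma=-\frac{(\sigma-1)^2}{U_{ii}}\le-\frac{(\sigma-1)^2}{\sigma}\le-\frac{\lambda^2}9,
$$
using $U_{ii}\le\sigma$ and $\sigma>\sqrt{1+\lambda}$. Since $\Psi\ge0$ and the updates add at most $T$ in total, the bound on repairs follows.

At the end, $x^\top Mx\le x^\top Dx\le\operatorname{tr}D\le\Psi$. Sum the increments and add $g_t=\ell_t=1$ for each rejected draw. ∎

**Lemma 3 (Expected imbalance).** $\mathbb E_t\ell_t\le(1+5\eta)S(P)$.

*Proof.* After the repairs, $(U^2)_{ii}\le1+\lambda$, and therefore $U_{ii}\le\sqrt2$. Thus $K_t/(1+5\eta)\in\mathcal V$. For any rule $a^*$, with $r^*=b-a^*$,
$$
\mathbb E_t\ell_t\le\mathbb E_t\,r^{*\top}K_tr^*\le(1+5\eta)\sup_{V\in\mathcal V}\mathbb E\,r^{*\top}Vr^* .
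$$
Take the infimum over $a^*$. ∎

**Remark 1 (The resolvent term).** The summand $\eta U$ contributes $\operatorname{tr}\{(D-M)^{-1}\mathbb E\,r^*r^{*\top}\}$. This pairs a resolvent of one covariance with a second covariance, and it is bounded by dominating the second. Singh (2021) bounds his counterfactual effective dimension, a trace of the same form, in this way. Here the argument removes any need for a pointwise bound on the benchmark's weights.

**Lemma 4 (From training error to risk).** Let $q_t(\omega)\in\mathbb R^I$ be bounded rules, with the rule $q_t$ determined by $\omega_1,\dots,\omega_{t-1}$. With maxima over $x\in\{\pm1\}^I$,
$$
\mathbb E\max_x\sum_t\mathbb E_t\min\{(q_t^\top x)^2,4\}\le(1+\lambda)\,\mathbb E\max_x\sum_t\{(q_t^\top x)^2+2\eta\|q_t\|^2\}+\frac{16|I|}\eta .
$$

*Proof.*

1. *Smoothing.* Let $\phi(u)$ equal $u^2$ for $|u|\le2$, equal $8-(4-|u|)^2$ for $2\le|u|\le4$, and equal $8$ otherwise. Then $\min\{u^2,4\}\le\phi(u)\le\min\{u^2,8\}$, and $\phi'$ is 2-Lipschitz.

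   Let $Q_x$ be the product distribution on $\{\pm\sqrt{1+\eta}\}^I$ with mean $x$, and let $Q_0$ be uniform on that set. Each coordinate has variance $\eta$ under $Q_x$. Therefore
$$
\phi(q^\top x)-\eta\|q\|^2\le\mathbb E_{z\sim Q_x}\phi(q^\top z)\le(q^\top x)^2+\eta\|q\|^2. \tag{3}
$$
   Bounding relative entropy by chi-square divergence in each coordinate gives $\mathrm{KL}(Q_x\|Q_0)\le|I|/(1+\eta)$.

2. *Exponential moment.* For $Y\in[0,1]$, convexity and $1-e^{-\lambda}\ge\lambda/(1+\lambda)$ give $\mathbb Ee^{-\lambda Y}\le\exp(-\frac\lambda{1+\lambda}\mathbb EY)$. Define
$$
H(z)=\frac18\sum_t\Big\{\frac\lambda{1+\lambda}\mathbb E_t\phi(q_t^\top z)-\lambda\phi(q_t^\top z)\Big\},\qquad \Xi=\mathbb E_{z\sim Q_0}e^{H(z)} .
$$
   Successive conditioning shows that $\mathbb E\,\Xi\le1$, so $\mathbb E\log\Xi\le0$.

3. *Change of measure.* Simultaneously for all $x$, we have $\mathbb E_{Q_x}H\le\mathrm{KL}(Q_x\|Q_0)+\log\Xi$. By (3),
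$$
\sum_t\mathbb E_t\phi(q_t^\top x)\le\eta\sum_t\mathbb E_t\|q_t\|^2+(1+\lambda)\sum_t\{(q_t^\top x)^2+\eta\|q_t\|^2\}+\frac{8(1+\lambda)}\lambda\Big(\frac{|I|}{1+\eta}+\log\Xi\Big).
$$
   Take the maximum and then the expectation, and use $(1+\lambda)/\{\lambda(1+\eta)\}\le2/\eta$. ∎

*Proof of Theorem 1.* Given the training draws and $\omega$, the estimator averages $T$ independent variables in $[-1,1]$. Its variance is at most $1/T$. Extend the rounding to all units, so that $b^\top x=\mathbb E\,b^\top\tilde x$. Jensen's inequality for the squared bias gives
$$
R(\hat f)\le\frac1T+\sup_{x\in\{\pm1\}^{\mathcal I}}\frac1T\sum_t\mathbb E_t\{\operatorname{clip}(a_t^\top x)-b^\top x\}^2 .
$$
Put $q_t=r_t1\{A\cup B\subseteq I\}$. The squared error in this display is at most
$$
g_t+\min\{(q_t^\top x)^2,4\}+4\cdot1\{A\cup B\not\subseteq I\}.
$$
Apply Lemmas 4, 2 and 3 in that order:
$$
\mathbb ER(\hat f)\le\frac1T+(1+\lambda)\Big\{(1+5\eta)S(P)+\frac{2\,\mathbb EN}{\eta T}\Big\}+\frac{16|I|}{\eta T}+4\mu(I).
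$$
The first claim follows from $\mathbb EN\le|I|+T\mu(I)$ and $(1+\lambda)(1+5\eta)\le1+11\eta$. For the second, take $I=[n]$ and use $1/T\le\sqrt{ns/T}$. ∎

## 7 Discussion

Not knowing the design adds order $\sqrt{ns/T}$ to the worst-case error. A guarantee for all designs requires a number of draws linear in $n$, and random access does not lower this exponent. For a fixed design, only the units that it is likely to visit matter.

Two refinements remain open. The optimal estimator here rounds and clips, and I do not know whether a semilinear one attains (2). The nearly linear algorithm uses more draws than Theorem 1, by a factor polynomial in $k$ and $1/\epsilon$ when $s$ is fixed. A single algorithm might attain both bounds.

## A Deferred proofs from Section 5.1

Auxiliary notation is local to each proof.

### A.1 Proof of Proposition 1

By convexity, $R(\bar a)\le\max_{x\in\{\pm1\}^n}T^{-1}\sum_t\mathbb E_t\{g_t+(r_t^\top x)^2\}$. The acceptance rule ensures that $X_t=2\eta r_tr_t^\top$ satisfies $0\preceq X_t\preceq\mathrm{Id}$. Hence $\log\mathbb E_te^{-\lambda X_t}\preceq-\frac\lambda{1+\lambda}\mathbb E_tX_t$.

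For a fixed symmetric $H$ and a bounded random symmetric $Z$, Lieb's theorem gives $\mathbb E\operatorname{tr}e^{H+Z}\le\operatorname{tr}\exp(H+\log\mathbb Ee^Z)$ (Tropp, 2012). Apply this successively to
$$
Y=\sum_t\Big(\frac\lambda{1+\lambda}\mathbb E_tX_t-\lambda X_t\Big).
$$
The result is $\mathbb E\operatorname{tr}e^Y\le n$. So the largest eigenvalue $y$ of $Y$ has $\mathbb Ey\le\log n$. For every sign vector, $x^\top Yx\le ny$, which rearranges to
$$
\sum_t\mathbb E_t(r_t^\top x)^2\le(1+\lambda)\sum_t(r_t^\top x)^2+\frac{1+\lambda}{2\eta\lambda}\,ny .
$$
Lemmas 2 and 3 finish the proof. ∎

### A.2 Proof of Theorem 2

Put $\Delta=\min\{1,\sqrt{ns/T}\}$. Both constructions use $G$ fixed disjoint groups of units. With probability $1-p$, the draw is $A=B=\{1\}$, which costs the benchmark nothing. Otherwise it comes from a uniformly chosen group. The groups have independent hidden parameters, and it suffices to bound the risk averaged over these parameters.

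**Case 1: $\Delta\ge60s$.** Let $k=\lfloor\Delta/(3s)\rfloor$, $p=ks/4$ and $G=\lfloor n/(3k)\rfloor$. Then
$$
3k\le n,\qquad G\ge\frac n{6k},\qquad \frac{19}{240}\Delta\le p\le\frac\Delta{12}.
$$
Each group has $3k$ units, among them a hidden uniformly random set $Z$ of $k$ decoys. The target $B$ is a uniform $k$-subset of the other $2k$ units. The sample $A$ is the rest of the group.

With the design known, use $a=1_{A\setminus Z}/k$. Then $k(b-a)$ is a uniform balanced sign vector on $2k$ units, whose covariance is at most twice the identity. Lemma 1 gives $S(P)\le4p/k=s$.

For the data, give each group an independent uniform sign $\zeta$. Set $x=-\zeta$ on $Z$ and $x=\zeta$ on the rest of the group. Suppose that the test draw comes from a group absent from training. Given that draw and the training draws, the map
$$
(Z,\zeta)\mapsto(A\setminus Z,-\zeta)
$$
preserves the law of $(Z,\zeta)$ and the values $x_A$. It negates the target mean $\zeta$. So every estimator has conditional mean square error at least one.

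A given group appears in training with probability at most $Tp/G\le3Tk^2s/(2n)\le1/6$. The average risk is therefore at least $5p/6\ge\Delta/16\ge s+\Delta/30$.

**Case 2: $\Delta<60s$.** Let $\delta=\Delta/(1500s)\le1/25$, $p=4s(1-\delta^2)$ and $G=\lfloor n/3\rfloor\ge n/5$. Each group has three units and a hidden uniform sign $\tau$. The target is the group. The sample is one of its units, drawn with probabilities
$$
q=\tfrac13(1+\delta\tau,\ 1-\delta\tau,\ 1).
$$
By (1) and Lemma 1, $S(P)\le p\sum_i1/(36q_i)\le p/\{4(1-\delta^2)\}=s$.

1. *Reduction to weights.* Fix the learned estimator, which may be assumed to have finite risk, and fix a group. Let $a_i=\frac12\mathbb E\{f(i,1)-f(i,-1)\}$, where $f(i,u)$ is the estimate when unit $i$ is sampled with value $u$. For $x\in\{\pm1\}^3$ with mean $\bar x$, the average of the group's errors at $x$ and $-x$ is at least
$$
L(x)=\sum_iq_i(a_ix_i-\bar x)^2 .
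$$
   Put $w_i=q_ia_i-1/6$ and $W=\sum_iw_i$. Since $\sum_iq_ia_i^2\ge(1/2+W)^2$,
$$
L(x)=\sum_iq_ia_i^2-2\bar x\,w^\top x\ge\tfrac14+W-2\bar x\,w^\top x .
$$
   Let $e=\max_xL(x)-1/4$. The constant vector gives $e\ge-W$. The vector with a single minus sign at $i$ gives $3e\ge W+4w_i$. Hence $w_i\le e$ for all $i$, and $w_1=W-w_2-w_3\ge-3e$. It follows that $e\ge|w_1|/3$.

2. *Testing.* For any value of $a_1$, the values of $|w_1|$ at $\tau=1$ and $\tau=-1$ sum to at least
$$
\frac{1-\delta}3\Big\{\frac1{2(1-\delta)}-\frac1{2(1+\delta)}\Big\}\ge\frac\delta4 .
$$
   Flipping one group's sign changes the law of the training draws by relative entropy at most
$$
2Tp\delta^2/G\le40Ts\delta^2/n\le40/1500^2 .
$$
   By Pinsker's inequality, the total variation distance is below $1/2$. Integrating over the common part of the two laws gives $\mathbb Ee\ge\delta/48$.

3. *Summing over groups.* The worst data can be chosen separately in each group. So the average risk is at least
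$$
p\Big(\frac14+\frac\delta{48}\Big)=s(1-\delta^2)\Big(1+\frac\delta{12}\Big)\ge s\Big(1+\frac\delta{24}\Big)=s+\frac\Delta{36000}.\qquad∎
$$

## B Nearly linear time

Write $\mathrm{sdp}(M)=\max_{V\in\mathcal V}\langle M,V\rangle$. The next lemma uses the method of Arora and Kale (2016); see also Lee and Padmanabhan (2020). I include a proof because the dimension of the output must not depend on $n$.

**Lemma 5 (Sparse solver).** Let $M\succeq0$ be $n\times n$ with $z$ nonzero entries, and let $\delta\in(0,1/2)$. In time $(z+n)\,\mathrm{poly}(\log n,1/\delta)$ one can compute unit vectors $v_i\in\mathbb R^d$, with $d=\lceil\delta^{-4}\rceil$, whose Gram matrix $V$ satisfies
$$
\mathbb E\langle M,V\rangle\ge\mathrm{sdp}(M)-O(\delta)\sum_{i,j}|M_{ij}| .
$$

*Proof.* Delete zero rows and scale so that $\sum_{i,j}|M_{ij}|=1$. Put $\pi_i=\sum_j|M_{ij}|$ and $L_{ij}=M_{ij}/\sqrt{\pi_i\pi_j}$. Then $\|L\|\le1$, and $\mathrm{sdp}(M)=\langle L,X^*\rangle$ for some $X^*\succeq0$ with diagonal $\pi$.

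For $Y\in\mathbb R^{n\times d}$ with rows $y_i$ and $\|Y\|_F=1$, define
$$
\Delta(Y)=\sum_i\big|\|y_i\|^2-\pi_i\big|,\qquad F(Y)=\langle L,YY^\top\rangle-\Delta(Y)/\delta .
$$
Rescaling each row to length $\sqrt{\pi_i}$ moves $Y$ by at most $\sqrt{\Delta(Y)}$ in Frobenius norm. So the directions of the rows have objective value at least $\langle L,YY^\top\rangle-2\sqrt{\Delta(Y)}\ge F(Y)-\delta$.

For $j=1,\dots,J$, let $H_j=\delta^3\sum_{l<j}G_l$ and $X_j=e^{H_j}/\operatorname{tr}e^{H_j}$. Let $Y_j$ be $e^{H_j/2}\Gamma_j$ scaled to unit Frobenius norm, where $\Gamma_j$ is a fresh $n\times d$ matrix of independent $N(0,1/d)$ entries. Let $\varsigma$ be the vector of signs of $\|y_i\|^2-\pi_i$ for $Y_j$, and set
$$
G_j=L-\delta^{-1}\{\operatorname{diag}(\varsigma)-(\varsigma^\top\pi)\mathrm{Id}\}.
$$
Then $\|G_j\|\le3/\delta$, $\langle G_j,Y_jY_j^\top\rangle=F(Y_j)$ and $\langle G_j,X^*\rangle=\mathrm{sdp}(M)$.

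Matrix multiplicative weights with step $\beta$, and gains of norm at most $\rho\le1/\beta$, satisfies
$$
\sum_j\langle G_j,X^*-X_j\rangle\le\frac{\log n}\beta+\beta\rho^2J
$$
(Arora and Kale, 2016). With $\beta=\delta^3$ and $J=\lceil\delta^{-4}\log(2n)\rceil$, the average regret is $O(\delta)$.

Put $Z=X_j^{1/2}\Gamma_j$. For a fixed symmetric $Q$, the variable $\langle Q,ZZ^\top\rangle$ has mean $\langle Q,X_j\rangle$ and variance $2\|X_j^{1/2}QX_j^{1/2}\|_F^2/d$. Hence each of
$$
|\langle L,ZZ^\top-X_j\rangle|,\qquad\sum_i|(ZZ^\top-X_j)_{ii}|,\qquad|\operatorname{tr}ZZ^\top-1|
$$
has expectation at most $\sqrt{2/d}$. The last is the trace norm of $ZZ^\top-Y_jY_j^\top$. Thus $\mathbb E|\langle G_j,X_j-Y_jY_j^\top\rangle|=O(\delta)$, however $\varsigma$ is chosen. The best iterate therefore has $\mathbb EF\ge\mathrm{sdp}(M)-O(\delta)$.

Finally, $H_j$ has $O(z+n)$ nonzero entries and norm $O(\delta^{-2}\log(2n))$. A Taylor polynomial of degree $O(\|H_j\|+\log(1/\delta))$ computes $Y_j$ to Frobenius error $O(\delta^2)$. Using this approximation throughout, including in $\varsigma$, adds $O(\delta)$ to the preceding bound. ∎

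*Proof of Theorem 3.* I prove the bound $S(P)+6\epsilon$, which suffices after rescaling $\epsilon$. Let $L=1+\epsilon^{-1/2}$ and $\Lambda=1+L\sqrt k$. Weights with $\|a\|\le L$ satisfy $\|b-a\|_1\le\Lambda$.

1. *A bounded comparator.* Take a rule whose objective in Definition 1 is at most $\min\{S(P)+\epsilon,1\}$. The choice $V=\mathrm{Id}$ shows that $\mathbb E\|b-a\|^2\le1$. So $\|a\|>L$ has probability at most $\epsilon$. Setting $a=0$ on that event gives a rule with norm at most $L$ and objective at most $S(P)+2\epsilon$.

2. *Descent.* Let $J=\lceil4\Lambda^4/\epsilon^2\rceil$ and $a_1=0$. Given $V_j\in\mathcal V$, define $a_{j+1}(\omega)$ by one gradient step from $a_j(\omega)$ on $(b-a)^\top V_j(b-a)$, projected onto the ball of radius $L$ in $\mathbb R^A$. Gradients have norm at most $2\Lambda\sqrt k$. With step size $L/(2\Lambda\sqrt{kJ})$, online gradient descent has average regret at most $2\Lambda^2/\sqrt J\le\epsilon$, for every $\omega$ and every sequence $V_j$.

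   Write $M_j=\mathbb E_\omega(b-a_j)(b-a_j)^\top$. Integrating over $\omega$ gives
$$
\frac1J\sum_j\langle M_j,V_j\rangle\le S(P)+3\epsilon. \tag{4}
$$

3. *Choosing $V_j$.* Take $m=\lceil16n\Lambda^4/\epsilon^2\rceil$ fresh draws. When $B=[n]$, let $\tilde b$ be the empirical distribution of $\lceil1/\epsilon\rceil$ independent uniform units. Otherwise let $\tilde b=b$. Let $\hat M$ be the average of $(\tilde b-a_j)(\tilde b-a_j)^\top$, and let $\tilde M$ be its expectation given earlier rounds. Then
$$
M_j\preceq\tilde M\preceq M_j+(\epsilon/n)\mathrm{Id}.
$$
   Obtain $V_j$ by applying Lemma 5 to $\hat M$, with $\delta$ a small multiple of $\epsilon/\Lambda^2$.

   Grothendieck's inequality gives $\sup_{V\in\mathcal V}\langle Q,V\rangle\le2\max_{x,y\in\{\pm1\}^n}x^\top Qy$ for every real matrix $Q$. By Hoeffding's lemma and the maximal inequality over $4^n$ pairs,
$$
\mathbb E\sup_{V\in\mathcal V}\langle\hat M-\tilde M,V\rangle\le4\Lambda^2\sqrt{n/m}\le\epsilon .
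$$
   Conditionally on earlier rounds, Jensen's inequality now gives
$$
\mathrm{sdp}(M_j)\le\mathbb E\,\mathrm{sdp}(\hat M)\le\mathbb E\langle\hat M,V_j\rangle+\epsilon\le\mathbb E\langle M_j,V_j\rangle+3\epsilon. \tag{5}
$$

4. *Conclusion.* The average of the rules $a_j$ has risk at most $J^{-1}\sum_j\mathrm{sdp}(M_j)$. By (4) and (5), its expected risk is at most $S(P)+6\epsilon$.

   Store the vectors that represent each $V_j$, together with their population mean. Replaying the gradient steps for one draw takes time $\mathrm{poly}(k,1/\epsilon)$. Each $\hat M$ has $n\,\mathrm{poly}(k,1/\epsilon)$ nonzero entries, so Lemma 5 gives the total time. ∎

## C Lower bound under random access

Each sample will have two halves. One half is representative and the other has a hidden bias. The proof shows that few probes cannot tell which is which.

### C.1 Construction

Let $N=n/2$, $k=2d$, $\kappa=80\sqrt{2C}$, $\theta=\kappa/\sqrt k$ and $M=8/\gamma$. Choose the integer $d$ so large that
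$$
\kappa k^{-\gamma/4}\le\tfrac12,\qquad 8\theta M^2\le1,\qquad\frac{4\log\kappa}{\log k}<\frac\gamma5. \tag{6}
$$
All limits are as $n\to\infty$ with these constants fixed.

Take $k$ independent uniform perfect matchings between $N$ left and $N$ right vertices. Give the first $d$ matchings color 1 and the others color 2. Choose a uniform *planted color* $c$, and independent uniform spins $z_v\in\{\pm1\}$ for all vertices. An edge $e=uv$ has sign $\sigma_e=z_uz_v\xi_e$. The signs $\xi_e$ are independent, with mean $\theta$ in the planted color and mean zero in the other.

The units are the pairs $(i,\varsigma)$ of a right vertex and a sign. Each left vertex $j$ defines the sample
$$
A_j=\{(i,\sigma_e):e=ji\text{ is an edge}\}.
$$
For the data, choose a uniform sign $\zeta$. Given $\zeta$ and the spins, let the values $x_{(i,\varsigma)}$ be independent signs with means $(\zeta\theta+2\varsigma z_i)/4$. The population mean $\bar x$ then has conditional mean $\zeta\theta/4$ and conditional variance at most $1/n$.

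**Lemma 6 (A good estimator exists).** $\mathbb ER_{\rm lin}(P)\le96/d+o(1)$.

*Proof.* Average the values over the $d$ edges of the unplanted color. If several indices give the same sample, average their weights, which cannot increase the risk. Let $e_j(x)$ be the error at index $j$.

Fix a sign vector $x$ and a unit vector $w\in\mathbb R^N$. Write $x_{(i,\varsigma)}=\alpha_i+\varsigma\beta_i$. Then $w^\top e(x)$ is an average of $d$ independent copies of
$$
\sum_jw_j(\alpha_{\pi(j)}-\bar x)+\sum_jw_j\sigma_j\beta_{\pi(j)},
$$
where $\pi$ is a uniform permutation and the $\sigma_j$ are fair signs.

The entries of a uniformly permuted vector are negatively associated (Joag-Dev and Proschan, 1983). So Hoeffding's exponential moment bound applies separately to the terms with $w_j>0$ and to those with $w_j<0$. By Cauchy–Schwarz, the first sum has moment generating function at most $e^{t^2}$. Given $\pi$, that of the second is at most $e^{t^2/2}$. Hence $\Pr\{w^\top e(x)>t\}\le e^{-dt^2/6}$.

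Take $t^2=24N/d$. Apply a union bound over the $4^N$ sign vectors and a $1/2$-net of the sphere with at most $5^N$ points. With probability $1-o(1)$, every sign vector has $\|e(x)\|^2/N\le96/d$. Convexity extends this to the cube, and $R_{\rm lin}\le1$ always. ∎

### C.2 Paths in the explored graph

An *edge query* names a source vertex and a matching, and returns the other endpoint and the sign. A probe can be simulated by $k$ edge queries. Counting the edges of the realized sample, the algorithm makes at most $q=k(n^{1-\gamma}+1)$ queries. We may assume that it never queries a known edge.

The likelihood of its observations depends on the matchings only through the revealed edges. So, given the past, each new endpoint is uniform on a set of at least $N-q$ vertices, independently of the spins.

For the revealed multigraph, let $W(u,v)$ be the sum of $\theta^{\text{length}}$ over simple paths from $u$ to $v$, with $W(u,u)=1$. The entries of $W$ only increase as edges are revealed.

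**Lemma 7 (Path sums).** With probability $1-o(1)$, the operator norm satisfies $\|W\|\le n^{\gamma/5}$ throughout the exploration.

*Proof.*

1. *A forest.* A vertex first met as a source is a root. A vertex first met as an answer is a child of the source. Call an edge *closing* if its answer had already been met. Let $D_a(w)$ be the descendants of $w$ at depth exactly $a$, so $|D_a(w)|\le k^a$. Let $Z_a(w)$ count the closing edges with an endpoint in $D_a(w)$. Since the graph is bipartite, no edge has both endpoints there.

2. *Closing edges are spread out.* A query with source $u$ increases $Z_a(w)$ with conditional probability at most
$$
\frac{2q\,1\{u\in D_a(w)\}+k^a}{N-q}.
$$
   Each vertex is a source at most $k$ times. So these probabilities sum to at most $\Lambda_a=3qk^{a+1}/(N-q)$ on every run. The exponential supermartingale for a sum of indicators gives $\Pr\{Z_a(w)\ge t\}\le(e\Lambda_a/t)^t$.

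   For large $n$, we have $e\Lambda_a\le k^an^{-3\gamma/4}$. If $k^a\le n$, take $t=Mk^{a(1-\gamma/2)}$. The probability is then at most $n^{-\gamma M/4}=n^{-2}$. If $k^a>n$, use $Z_a(w)\le q\le n^{1-\gamma/2}$. By a union bound, with probability $1-o(1)$,
$$
Z_a(w)\le Mk^{a(1-\gamma/2)}\quad\text{for all }a\ge0\text{ and all }w. \tag{7}
$$

3. *Paths in the forest.* Let $F(u,v)=\theta^{\operatorname{dist}(u,v)}$ in the final forest, with zero between different trees and unseen vertices isolated. Splitting a path at its highest vertex shows that, entrywise,
$$
F\le\sum_{a,a'\ge0}\theta^{a+a'}\sum_w1_{D_a(w)}1_{D_{a'}(w)}^\top .
$$
   For fixed $a$, the sets $D_a(w)$ are disjoint. Hence for any vertex set $\Sigma$,
$$
\|F_{\Sigma\Sigma}\|\le\Big(\sum_{a\ge0}\theta^a\max_w|D_a(w)\cap\Sigma|^{1/2}\Big)^2. \tag{8}
$$
   Use $|D_a(w)|\le\min\{k^a,n\}$ and split the sum at $h=\log_kn$. Each part is at most $2\kappa^h$, so $\|F\|\le16\kappa^{2h}$.

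   Now let $\Sigma$ be the set of endpoints of closing edges. By (6), (7) and (8),
$$
\|F_{\Sigma\Sigma}\|\le M\Big\{\sum_{a\ge0}(\kappa k^{-\gamma/4})^a\Big\}^2\le4M .
$$

4. *All paths.* Let $E$ be the adjacency matrix of the closing edges. It is supported on $\Sigma\times\Sigma$, and (7) with $a=0$ gives $\|E\|\le M$. Splitting a path at its closing edges gives $W\le\sum_{l\ge0}F(\theta EF)^l$ entrywise. Every interior factor $F$ may be restricted to $\Sigma$. Therefore
$$
\|W\|\le\|F\|+\theta M\|F\|^2\sum_{l\ge0}(4\theta M^2)^l\le2\|F\|^2\le512\,n^{4\log\kappa/\log k}.
$$
   The last condition in (6) completes the proof. ∎

### C.3 Posterior correlations

For an edge $e=uv$, write $z_e=z_uz_v$.

**Lemma 8 (Correlation bound; Fisher, 1967, and Ginibre, 1970).** On a finite multigraph, let the spins have law proportional to $\prod_e(1+t_ez_e)$, where $|t_e|\le\theta<1$. Then $|\mathbb Ez_uz_v|\le W(u,v)$. For any vertex set $O$,
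$$
|\mathbb E(z_uz_v\mid z_O)|\le W(u,v)+(W1_O)_u(W1_O)_v .
$$

*Proof.* Let $z'$ have the stated law. Independently, let $z$ have the law with every $t_e=\theta$. Substituting $z'_v=z_vy_v$ shows that $\mathbb Ez_uz_v\pm\mathbb Ez'_uz'_v$ is a positive multiple of
$$
\sum_y(1\pm y_uy_v)\sum_zz_uz_v\prod_e\{(1+\theta t_ey_e)+(\theta+t_ey_e)z_e\}.
$$
This is nonnegative, because all coefficients are nonnegative and every monomial in $z$ has a nonnegative sum. So it suffices to treat $t_e=\theta$.

In that case, for $u\ne v$, the correlation is a ratio of two sums of $\theta^{\#\text{edges}}$. The numerator runs over edge sets whose odd degree vertices are exactly $u$ and $v$. The denominator runs over edge sets with all degrees even. Each set of the first kind is the disjoint union of a simple path from $u$ to $v$ and a set of the second kind. This proves the first bound.

For the second, absorb the fixed spins into the couplings and merge $O$ into one vertex. By symmetry under a global flip, fixing the merged spin does not change pair correlations. A simple path in the merged graph either avoids that vertex or splits into two paths ending in $O$. ∎

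### C.4 Proof of Theorem 4

Fix the realized index $j$ and the algorithm's random seed. Assume without loss that the output lies in $[-1,1]$. Consider the hypotheses
$$
H_1:(c,\zeta,z_j)=(1,+1,-1),\qquad H_2:(c,\zeta,z_j)=(2,-1,+1),
$$
each of which has probability $1/8$.

1. *The realized sample.* Reveal the $k$ edges at $j$, with their colors and signs, and the values $x_{A_j}$. With probability $1-o(1)$, the $k$ neighbors are distinct. In that case the edge signs are independent and fair, and the values are independent of them and of each other. The value on edge $e$ has mean $(\zeta\theta+2z_j\mathbb E\xi_e)/4$. Under both hypotheses, this equals $-\theta/4$ in color 1 and $\theta/4$ in color 2. So the two laws of the initial observations are $o(1)$ apart in total variation.

2. *One further query.* Let $O$ consist of $j$ and its neighbors. Under either hypothesis, the posterior of the spins is proportional to a function of $z_O$ times $\prod_e(1+\theta\sigma_ez_e)$, where the product is over revealed planted edges. Apply Lemma 8 conditionally on $z_O$, with $t_e=0$ on the other revealed edges. For every source $u$,
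$$
\sum_v\{\mathbb E(z_uz_v\mid\text{past})\}^2\le(\|W\|+|O|\,\|W\|^2)^2\le(k+2)^2\|W\|^4 .
$$
   Given its endpoint $v$, the new sign has mean either zero or $\theta\,\mathbb E(z_uz_v\mid\text{past})$. A sign with mean $m$ has relative entropy at most $m^2$ from a fair sign. Averaging over $v$, one query contributes relative entropy at most $(k+2)^2\|W\|^4/(N-q)$.

3. *The whole transcript.* Modify the experiment so that all further signs are fair once $\|W\|>n^{\gamma/5}$. By Lemma 7, this changes the law of the transcript by $o(1)$ in total variation. Compare the modified experiment with one that has the same initial observations and only fair signs afterward. By the chain rule, their relative entropy is at most
$$
\frac{q(k+2)^2n^{4\gamma/5}}{N-q}=O(n^{-\gamma/5}).
$$
   Pinsker's inequality and step 1 show that the transcripts under $H_1$ and $H_2$ are $o(1)$ apart.

4. *The risk.* The target converges in mean square to $\theta/4$ under $H_1$ and to $-\theta/4$ under $H_2$. For every real $f$, we have $(f-\theta/4)^2+(f+\theta/4)^2\ge\theta^2/8$. So the error, averaged over the design and the data, is at least
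$$
\frac{\theta^2}{64}-o(1)=\frac{100C}d-o(1).
$$
   By Lemma 6, $\mathbb E\{R-CR_{\rm lin}(P)\}\ge4C/d-o(1)$. All the error terms are uniform over algorithms. Hence, for large $n$, some design satisfies the theorem with $\epsilon=1/d$. ∎
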